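\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}

\title{Spatial autoregression on untruncated signatures:\\
a corrected estimator and sharp sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\linewidth}{0.4pt}\\
We study the spatial autoregressive model whose covariate is the signature of a curve,
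without truncating the signature, bounding the dimension of the curve or assuming an
invertible Gram matrix. We bound the error of the ridge-penalized quasi-likelihood estimator,
introduce a correction that squares its bias, and derive the normal limit of the corrected
estimator.\\
For every class of curves, we then determine up to a constant factor the sample size needed
to estimate the model on all designs. For the autoregressive parameter and the variance, the
corrected estimator attains it, whereas in general the uncorrected one cannot, whatever its
penalty.\\
\rule{\linewidth}{0.4pt}

\section{Introduction}

Many spatial studies record a scalar response and a multivariate curve at each site. The
spatial autoregressive (SAR) model of \cite{cliff} accounts for the interactions between
responses, and it has been extended to linear functionals of a curve \citep{ahmed}. Nonlinear
functionals can be reached through the signature, the sequence of iterated integrals of the
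curve, which \cite{fermanian} used for non-spatial regression. \cite{frevent} combined the two
ideas in the model
\begin{equation}\label{model}
Y_i=\rho^*\sum_{j=1}^N v_{ij}Y_j+\alpha^*+\langle\theta^*,\Sg(X_i)\rangle+\eps_i,
\qquad i=1,\dots,N,
\end{equation}
where $\Sg(X_i)$ is the signature of the curve $X_i$, and estimated it by ridge-penalized
quasi-likelihood (PenSSAR). Following \cite{liu}, Theorem~1 of that paper provides a local
maximizer with error $\OP(N^{-1/2}+a_N)$, where $a_N$ is proportional to the penalty. Its
Theorem~2 gives a normal limit, with a bias term, when $a_N=O(N^{-1/2})$.

These results require a finite, fixed and known truncation order, curves of fixed dimension
and a nonsingular limiting Gram matrix. The last condition fails as soon as time is added as
a coordinate, as is usual in practice, since the increment of time is collinear with the
intercept \citep[see also][]{bourdon}.

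Since then, \cite{freventdabo} have studied the selection of a finite truncation order, and
\cite{mutis} robust functional SAR estimation at a fixed truncation level. Normal limits are
available for SAR models with a slowly growing number of parameters \citep{gupta} or with
smooth nonparametric terms \citep{sujin,geniaux}. Without spatial dependence, prediction
bounds for signature regression are given by \cite{horvath}, \cite{bayer} and
\cite{xodarev}, the last with lower bounds for fractional Brownian curves. To our knowledge,
none of these works determines how well $\rho^*$ can be estimated in (\ref{model}).

We answer this question. We first extend the bound for the PenSSAR to global maximizers,
untruncated signatures and singular designs. We then construct estimators of $\rho^*$ and of
the error variance with error
\[
\OP(N^{-1/2}+a_N^2),
\]
where $a_N$ extends the bias term above. This holds even when the effective dimension of the
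design is a small multiple of $N$. Finally, take any class of curves, let $\bar d(\lambda)$ be
its largest effective dimension at penalty $\lambda$, and suppose $\|\theta^*\|\le R$. We show
that accuracy $\delta$ on all designs requires, and is attained with, a sample size of order
\[
\delta^{-2}+\bar d(\delta/R^2).
\]
For the PenSSAR, the second term must be multiplied by at least $1/\delta$.

Several ingredients are borrowed. Our estimating equation modifies the recentred score of
\cite{yu} and \cite{martellosio}, and is a trace-free quadratic moment in the sense of
\cite{lee07}. The effective dimension comes from kernel regression
\citep{zhang,caponnetto}. That an unknown mean affects variance estimation through its squared
approximation error, and that a random mean gives the matching lower bound, was shown for
H\"older classes by \cite{wang}. Restricted invertibility was used to find hard instances by
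\cite{nikolov}, in differential privacy.

Section~\ref{sec:model} gives the estimators and their guarantees, and
Section~\ref{sec:finite} the optimal sample sizes. Section~\ref{sec:appli} makes them explicit
for curves of bounded length. Section~\ref{sec:disc} discusses the scope of the results. The
proofs are in the Appendix.

\section{The untruncated signatures-based model}\label{sec:model}

\subsection{Signatures}

\begin{definition}
Let $X:[0,1]\to\mathbb R^p$ be a continuous path of finite length and let
$D\in\{1,2,\dots,\infty\}$. We write
\[
\Sg(X)=(\mathbf X^k)_{1\le k\le D},\qquad
\mathbf X^k=\int_{0<t_1<\dots<t_k<1}\mathrm dX_{t_1}\otimes\dots\otimes\mathrm dX_{t_k}.
\]
We view $\Sg(X)$ in the Hilbert space $\mathcal H=\bigoplus_{k=1}^D(\mathbb R^p)^{\otimes k}$,
in which the tensor products of the canonical vectors $e_1,\dots,e_p$ are orthonormal.
\end{definition}

We use three classical facts \citep{lyons}. With the constant term included, a segment with
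increment $v$ has signature $\sum_{k\ge0}v^{\otimes k}/k!$. The signature of a concatenation
is the tensor product of the signatures (Chen's identity). A path of length at most $L$
satisfies $\|\mathbf X^k\|\le L^k/k!$, so that
\begin{equation}\label{kappa}
\|\Sg(X)\|^2\le\kappa_L:=\sum_{k\ge1}\frac{L^{2k}}{(k!)^2}\le e^{2L}.
\end{equation}
Until Section~\ref{sec:appli} we only use that $\Sg(X)$ lies in a Hilbert space. Weighted
signatures and signatures of rough paths are therefore also covered.

\subsection{Model}

The design $(X_1,\dots,X_N)$ and the weight matrix $V=(v_{ij})$ are nonrandom. They may depend
on $N$, as may $p$, $D$ and the parameters. Taking $D=\infty$ covers all finite truncation
orders at once. With $S(\rho)=I-\rho V$, Model (\ref{model}) reads
\[
S(\rho^*)Y=f+\eps,\qquad f_i=\alpha^*+\langle\theta^*,\Sg(X_i)\rangle,\qquad
\theta^*\in\mathcal H .
\]
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

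Let $\bar\Sg$ and $\Sigma$ be the empirical mean and covariance operator of the $\Sg(X_i)$,
with divisor $N$. Let $\mu_1\ge\mu_2\ge\dots\ge\mu_{\min}$ be the positive eigenvalues of
$\Sigma$, with orthonormal eigenvectors $\phi_j$. The vectors $z_0=\one/\sqrt N$ and
$z_j=(\langle\phi_j,\Sg(X_i)-\bar\Sg\rangle)_{i\le N}/\sqrt{N\mu_j}$ are orthonormal in
$\mathbb R^N$. They can be obtained from the $N\times N$ signature kernel matrix, which is
computable without truncation \citep{salvi}. For $\lambda\ge0$, set
\[
H_\lambda=z_0z_0^\top+\sum_{j\ge1}\frac{\mu_j}{\mu_j+\lambda}z_jz_j^\top,\qquad
P_\lambda=z_0z_0^\top+\sum_{\mu_j>\lambda}z_jz_j^\top,\qquad M_\lambda=I-P_\lambda .
\]
The effective dimension and the penalty bias are
\[
d_N=d_N(\lambda)=\tr H_\lambda,\qquad
a_N=\Big(\sum_{j\ge1}\frac{\lambda^2\langle\theta^*,\phi_j\rangle^2}{\mu_j+\lambda}\Big)^{1/2}.
\]
Comparing the sums term by term gives
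\begin{gather}
\tr P_\lambda\le2d_N,\qquad \|M_\lambda f\|^2\le2Na_N^2,\qquad M_0f=0,\label{basic}\\
d_N\le1+\frac{\tr\Sigma}{\lambda},\qquad
a_N^2\le\|\theta^*\|^2\min\Big(\lambda,\frac{\lambda^2}{\mu_{\min}}\Big).\label{basic2}
\end{gather}

\subsubsection{Penalized estimator (PenSSAR)}

\paragraph{Estimation}\mbox{}\\
Fix compact intervals $\mathcal R\subset\mathbb R$ and $\mathcal V\subset(0,\infty)$, and
nondegenerate compact intervals $\mathcal R_0$ and $\mathcal V_0$ in their interiors. Let
$f_{\alpha,\theta}=(\alpha+\langle\theta,\Sg(X_i)\rangle)_{i\le N}$. Up to a constant, the
criterion of \cite{frevent} with a nonrandom penalty $\lambda\ge0$ is
\[
Q(\sigma^2,\rho,\alpha,\theta)=-\frac N2\ln\sigma^2+\ln|\det S(\rho)|
-\frac{\|S(\rho)Y-f_{\alpha,\theta}\|^2}{2\sigma^2}-N\lambda\|\theta\|^2 .
\]
Let $(\hat\sigma^2,\hat\rho,\hat\alpha,\hat\theta)$ be any global maximizer over
$\mathcal V\times\mathcal R\times\mathbb R\times\mathcal H$, and let
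$\hat f=f_{\hat\alpha,\hat\theta}$. For given $(\sigma^2,\rho)$, the optimal fit is
$H_{2\lambda\sigma^2}S(\rho)Y$. Under the assumptions below the profiled criterion is
continuous, so a maximizer exists.

\paragraph{Assumptions and results}\mbox{}\\
Let $G=VS(\rho^*)^{-1}$, $g=Gf$ and $T_\rho=S(\rho)S(\rho^*)^{-1}=I-(\rho-\rho^*)G$. Let $\Pi$
be a nonrandom orthogonal projector whose range lies in that of $M_\lambda$. The main choices
are $\Pi=M_0$ and $\Pi=0$, both of which satisfy $\Pi f=0$. For a constant $K\ge1$, we require
(\textbf{Assumptions I}):
\begin{itemize}
\item[i.] The $\eps_i$ are i.i.d.\ with mean $0$, variance $\sigma^{2*}$ and $\E\eps_1^4\le K$.
\item[ii.] $\rho^*\in\mathcal R_0$ and $\sigma^{2*}\in\mathcal V_0$.
\item[iii.] $\|V\|\le K$, and $\|S(\rho)^{-1}\|\le K$ for all $\rho\in\mathcal R$.
\item[iv.] $\|f\|^2\le KN$.
\item[v.] For all $\rho\in\mathcal R$,
\[
\min_{s\in\mathbb R}\|T_\rho^\top T_\rho-sI\|_F^2+(\rho-\rho^*)^2\|\Pi g\|^2
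\ge N(\rho-\rho^*)^2/K .
\]
\end{itemize}
Throughout, $c$ and $C$, with or without subscripts, are positive constants that depend only
on $K$ and the four intervals. In particular, they do not depend on $N$, $p$, $D$, $\lambda$ or
the design.

As in \cite{lee04}, Assumption I(v) lets $\rho^*$ be identified by either the covariance or
the mean of $Y$. For $k$-nearest-neighbour weights it places no condition on the curves.

\begin{lemma}\label{lem:knn}
Suppose that $V$ is nonnegative, with zero diagonal, unit row sums and at most $k$ nonzero
entries per row. If $\mathcal R\subset(-1,1)$ and I(iii) holds, then I(v) holds with $\Pi=0$
for every $\rho^*\in\mathcal R_0$, with a constant depending only on $K$, $k$ and $\mathcal R$.
\end{lemma}

\begin{theorem}\label{th:pen}
Under \textbf{Assumptions I}, for every $t\ge1$, with probability at least $1-C/t^2$,
\[
|\hat\rho-\rho^*|+|\hat\sigma^2-\sigma^{2*}|+\frac{\|\hat f-f\|}{\sqrt N}
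\le C\Big(\frac{t+\sqrt{d_N}}{\sqrt N}+a_N\Big).
\]
\end{theorem}

\begin{remark}\label{rem:source}
This contains Theorem~1 of \cite{frevent}. There $f=\chi\gamma^*$, where $\chi$ has a fixed
number of columns, $\chi^\top\chi/N$ has a nonsingular limit, and $\lambda\to0$. Thus
$d_N=O(1)$ and $\mu_{\min}$ is bounded below. By (\ref{basic2}), our $a_N$ is at most a
constant times the $a_N$ of that paper. Its conditions (i)--(vi) give I(i)--(iv) for suitable
intervals. Its condition (vii) bounds $\|M_0g\|^2/N$ below, which gives I(v) with $\Pi=M_0$.
Finally, the error on $\gamma^*$ is $O(\|\hat f-f\|/\sqrt N)$, and the maximizer is interior
with probability tending to one.
\end{remark}

\subsubsection{Corrected estimator (CorrSSAR)}

\paragraph{Estimation}\mbox{}\\
Write $P=P_\lambda$ and $M=M_\lambda$, and suppose $M\ne0$. For an $N\times N$ matrix $B$, let
\[
\mathcal A[B]=M\Big(B-\frac{\tr(MB)}{\tr M}I\Big)M+\Pi BP .
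\]
\begin{description}
\item[Step 1] Compute the PenSSAR estimate $\hat\rho$.
\item[Step 2] Let $\tilde\rho$ be a zero in $\mathcal R$, closest to $\hat\rho$, of
\[
\psi(\rho)=Y^\top S(\rho)^\top\mathcal A[VS(\rho)^{-1}]\,S(\rho)Y .
\]
If there is none, let $\tilde\rho=\hat\rho$.
\item[Step 3] Let $\tilde\sigma^2$ be the point of $\mathcal V$ closest to
$\|MS(\tilde\rho)Y\|^2/\tr M$.
\end{description}

\begin{remark}
For $\Pi=M$, the equation $\psi=0$ is that of \cite{martellosio}, with the leading principal
components as regressors. The omitted components then contribute a term linear in $Mf$ to
$\E\psi(\rho^*)$. When $\Pi f=0$, only a quadratic term remains.
\end{remark}

\paragraph{Assumptions and results}\mbox{}

\begin{theorem}\label{th:cor}
There is $c_0\in(0,1/4]$ such that, under \textbf{Assumptions I}, if $d_N\le c_0N$ and
$a_N\le c_0$, then for every $t\ge1$, with probability at least $1-C/t^2$,
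\[
|\tilde\rho-\rho^*|+|\tilde\sigma^2-\sigma^{2*}|
\le C\Big(\frac{t+\|\Pi f\|}{\sqrt N}+a_N^2\Big).
\]
For $\Pi\in\{0,M_0\}$, the error is therefore $\OP(N^{-1/2}+a_N^2)$.
\end{theorem}

To include regression coefficients in the limit law, let $Z$ be a nonrandom $N\times q$
matrix, with $q\ge0$ fixed. We estimate $\gamma^*=Z^\top f/N$ by
$\tilde\gamma=Z^\top S(\tilde\rho)Y/N$. Let $\Psi^*=(\sigma^{2*},\rho^*,\gamma^{*\top})^\top$,
define $\tilde\Psi$ likewise, and set
\[
G_0=G-\frac{\tr G}{N}I,\qquad J=\frac{\sigma^{2*}}2\|G_0+G_0^\top\|_F^2+\|\Pi g\|^2,\qquad
m_k=\E\eps_1^k .
\]
Let $\zeta\in\mathbb R^N$ be the diagonal of $G_0$. For some $\nu>0$, we require
(\textbf{Assumptions II}):
\begin{itemize}
\item[i.] $d_N=o(N)$, $a_N=o(N^{-1/4})$ and $\|\Pi f\|\to0$.
\item[ii.] $\E|\eps_1|^{4+\nu}$ and the absolute row and column sums of $V$ and
$S(\rho^*)^{-1}$ are bounded.
\item[iii.] $N^{-1}\sum_i|x_i|^{2+\nu}$ is bounded when $x$ is $\Pi g$ or a column of $Z$.
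\end{itemize}

\begin{theorem}\label{th:clt}
Let
\[
B_N=\begin{pmatrix}1&2\sigma^{2*}\tr(G)/N&0\\0&J/N&0\\0&Z^\top g/N&I_q\end{pmatrix},
\]
and let $\Gamma_N$ be the symmetric matrix
\[
\Gamma_N=\frac1N\begin{pmatrix}
N(m_4-\sigma^{4*})&0&m_3\one^\top Z\\
{*}&\sigma^{2*}J+(m_4-3\sigma^{4*})\|\zeta\|^2+2m_3\zeta^\top\Pi g
&(\sigma^{2*}\Pi g+m_3\zeta)^\top Z\\
{*}&{*}&\sigma^{2*}Z^\top Z\end{pmatrix}.
\]
Under \textbf{Assumptions I and II}, $B_N$, $B_N^{-1}$ and $\Gamma_N$ are bounded. If
$\Gamma_N\to\Gamma$, then
\[
\sqrt N\,B_N(\tilde\Psi-\Psi^*)\overset d\longrightarrow\mathcal N(0,\Gamma).
\]
\end{theorem}

\begin{remark}
In the setting of Remark~\ref{rem:source}, take $\Pi=M_0$ and $Z=N\chi(\chi^\top\chi)^{-1}$.
The entries of $\chi$ are bounded there, so II(iii) holds. Eliminating $\sigma^2$ and $\gamma$
from the linearized likelihood equation for $\rho$ turns the likelihood equations into the
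system (\ref{linear}) below. We thus obtain the limit of Theorem~2 of \cite{frevent}, with the
same covariance and without its bias term, under $\lambda=o(N^{-1/4})$ instead of
$\lambda=O(N^{-1/2})$.
\end{remark}

\begin{remark}\label{rem:tuning}
Suppose $\|\theta^*\|\le R$ and $R^2\tr\Sigma=o(\sqrt N)$. By (\ref{basic2}), II(i) holds with
$\lambda=(\tr\Sigma)^{1/2}R^{-1}N^{-3/4}$ and $\Pi=0$, whatever $p$ and $D$. For $q=0$, II(iii)
is then void.
\end{remark}

\section{Finite sample properties}\label{sec:finite}

\subsection{Design of the comparison}

Let $\mathcal X$ be any nonempty class of paths. For $\lambda>0$, let
$\bar d(\lambda)\in[1,\infty]$ be the supremum of $d_n(\lambda)$ over all $n$ and all designs
in $\mathcal X^n$. This function is nonincreasing, and
\begin{equation}\label{doubling}
\bar d(\lambda/b)\le b\,\bar d(\lambda)\qquad\text{for }b\ge1 .
\end{equation}
Fix any $V$ satisfying I(iii), and I(v) with $\Pi=0$ for all $\rho^*\in\mathcal R_0$. Take
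$K\ge3(\max\mathcal V)^2$, so that Gaussian errors are allowed. Given a design and $R>0$, we
call the parameters and the error law \emph{admissible} if I(i), I(ii) and I(iv) hold and
$\|\theta^*\|\le R$.

\begin{definition}
An estimator has \emph{accuracy} $\delta$ on a design if, in every admissible model, its error
is at most $\delta$ with probability at least $4/5$. For $(\rho^*,\sigma^{2*})$ the error is
the sum of the two absolute errors. For $f$ it is the Euclidean error divided by $\sqrt N$.
\end{definition}

From now on, the CorrSSAR uses $\Pi\in\{0,M_0\}$ and the penalty
\[
\lambda^\circ=\min\{\lambda\ge0:\ d_N(\lambda)\le c_0N\}.
\]
This choice does not involve $\mathcal X$, $R$ or $\delta$. Competing estimators may use all
three.

\subsection{Results of the comparison}

\begin{theorem}\label{th:minimax}
There are $c,C,\delta_0>0$, depending only on $K$ and the four intervals, such that the
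following holds for all $\mathcal X$, $R$, $N$ and $0<\delta\le\delta_0$.
\begin{itemize}
\item[(a)] Let $N_1=\delta^{-2}+\bar d(\delta/R^2)$. If $N\ge CN_1$, then
$(\tilde\rho,\tilde\sigma^2)$ has accuracy $\delta$ on every design in $\mathcal X^N$. If
$N\le cN_1$, there is a design in $\mathcal X^N$ on which no estimator of $\rho^*$, and no
estimator of $\sigma^{2*}$, has accuracy $\delta$.
\item[(b)] Let $N_2=\delta^{-2}\bar d(\delta^2/R^2)$. If $N\ge CN_2$, then $\hat f$ with
$\lambda=c\delta^2/R^2$ has accuracy $\delta$ on every design in $\mathcal X^N$. If
$N\le cN_2$, there is a design in $\mathcal X^N$ on which no estimator of $f$ has accuracy
$\delta$.
\item[(c)] If $N\le c\,\delta^{-1}\bar d(\delta/R^2)$, there is a design in $\mathcal X^N$ on
which the PenSSAR $(\hat\rho,\hat\sigma^2)$ fails to have accuracy $\delta$ for every
nonrandom $\lambda\ge0$.
\end{itemize}
The lower bounds already hold for Gaussian errors.
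\end{theorem}

\section{Application to paths of bounded length}\label{sec:appli}

Let $D=\infty$, and let $\mathcal X$ consist of all paths in $\mathbb R^p$ of length at most
$L$.

\begin{theorem}\label{th:dim}
\begin{itemize}
\item[(a)] For all $p$, $L$ and $\lambda>0$,
$\ \frac12\min(p,\kappa_L/\lambda)\le\bar d(\lambda)\le1+\kappa_L/\lambda$.
\item[(b)] For every $\eta\in(0,1)$ there are $p_0$ and $L_0$ such that, for $p\ge p_0$,
$L\ge L_0$ and $\lambda>0$,
$\ \bar d(\lambda)\ge\frac12\min(e^{5L},e^{(2-\eta)L}/\lambda)$.
\item[(c)] For fixed $p\ge2$ and $L>0$, as $\lambda\to0$,
\[
\ln\bar d(\lambda)\sim\frac{\ln p}2\,\frac{\ln(1/\lambda)}{\ln\ln(1/\lambda)} .
\]
\end{itemize}
\end{theorem}

Substituting each of these bounds into Theorem~\ref{th:minimax} gives the corresponding part of
the next result. Upper bounds refer to all designs, and lower bounds to the least favourable
one.

\begin{corollary}\label{cor}
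The following statements hold for all large $N$.
\begin{itemize}
\item[(a)] Let $R^2\kappa_L=o(N)$. Whatever $p$, the CorrSSAR has accuracy
\[
C\big(N^{-1/2}+R^2\kappa_L/N\big).
\]
If $p\ge CN$, this order is optimal, and the PenSSAR does not reach accuracy
$c(R^2\kappa_L/N)^{1/2}$.
\item[(b)] Let $R$ be fixed and $L=x\ln N$ with $0<x<1/2$. Whatever $p$, the CorrSSAR has
accuracy $O(N^{-1/2}+N^{2x-1})$. If $x>1/4$ and $\eta>0$, then for every sufficiently large
fixed $p$, no estimator of $\rho^*$ has accuracy $N^{2x-1-\eta}$.
\item[(c)] Let $p\ge2$ and $L$ be fixed, and let $\ln R=x\ln N\ln\ln N/\ln p$. If $0<x<1$, the
CorrSSAR has accuracy $CN^{-1/2}$. If $x>1$, no estimator of $\rho^*$ has accuracy $\delta_0$.
\end{itemize}
\end{corollary}

Thus $\frac14\ln N$ is the critical length for root-$N$ estimation in all dimensions. For
$x<1/4$ in part (b), the tuning of Remark~\ref{rem:tuning} also satisfies II(i), so that
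Theorem~\ref{th:clt} applies under II(ii).

\section{Discussion}\label{sec:disc}

The theory of Model (\ref{model}) needs neither a truncation order nor a rank condition. The
required sample size is governed by the effective dimension. It enters at penalty
$\delta/R^2$ for $\rho^*$ and $\sigma^{2*}$, but at the much smaller penalty $\delta^2/R^2$ for
the regression function.

The lower bounds concern the least favourable design, and faster rates may be possible for
i.i.d.\ curves. The constants, including $c_0$, have not been optimized, and we have not
assessed the estimator numerically. Assumption I(v) also excludes the case where the
information on $\rho^*$ is $o(N)$, which can occur with dense weights and which
\cite{frevent} considers for a separate projection estimator. Finding the sharp sample size in
that case would be a natural next step.

\appendix

\bigskip\noindent
In the proofs we write $s^*=\sigma^{2*}$ and $u=f+\eps$, so that $S(\rho)Y=T_\rho u$. For
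nonrandom $B$ and $b$, the variable $\eps^\top B\eps+b^\top\eps$ has mean $s^*\tr B$ and
variance
\begin{equation}\label{var}
\frac{s^{*2}}2\|B+B^\top\|_F^2+(m_4-3s^{*2})\sum_iB_{ii}^2+s^*\|b\|^2+2m_3\sum_iB_{ii}b_i
\le C(\|B\|_F^2+\|b\|^2).
\end{equation}
By I(iv), $u^\top Bu$ therefore has variance at most $CN\|B\|^2$.

\section{Proof of Lemma \ref{lem:knn}}

Here the constants may depend on $k$. For $s\in\mathbb R$, let
\[
E=S(\rho)^\top S(\rho)-sS(\rho^*)^\top S(\rho^*)
=S(\rho^*)^\top(T_\rho^\top T_\rho-sI)S(\rho^*).
\]
This matrix has at most $(k+1)^2N$ nonzero entries. By the Cauchy--Schwarz inequality,
\[
|\tr E|+|\one^\top E\one|\le C\sqrt N\|E\|_F\le C\sqrt N\|T_\rho^\top T_\rho-sI\|_F .
\]
With $v=\|V\|_F^2/N\in[0,1]$, we have $\|S(\rho)\|_F^2=N(1+v\rho^2)$ and
$\|S(\rho)\one\|^2=N(1-\rho)^2$. Setting $\omega(\rho)=(1+v\rho^2)/(1-\rho)^2$, we get
\[
\tr E-\omega(\rho^*)\one^\top E\one=N(1-\rho)^2[\omega(\rho)-\omega(\rho^*)].
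\]
On $\mathcal R$, $\omega$ is bounded and $\omega'(\rho)=2(1+v\rho)/(1-\rho)^3\ge c$. Hence
$\|T_\rho^\top T_\rho-sI\|_F\ge c\sqrt N|\rho-\rho^*|$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:pen}}

Projecting $\theta$ onto the span of the $\phi_j$ and adjusting $\alpha$ leaves
$f_{\alpha,\theta}$ unchanged and does not increase the penalty. We may thus assume that
$\theta^*$ and $\hat\theta$ lie in this span. Write
\begin{gather*}
s=\hat\sigma^2,\quad r=\hat\rho-\rho^*,\quad h=\hat\theta-\theta^*,\quad v=\hat f-f,\quad
w=v+rg,\quad T=I-rG,\\
\Omega=\frac{s^*}sT^\top T,\qquad \Delta^2=Nr^2+N(s-s^*)^2+\|v\|^2+N\lambda\|h\|^2 .
\end{gather*}
Since $S(\hat\rho)Y-\hat f=T\eps-w$, comparing $Q$ at the maximizer and at the true parameter
gives $I_1\le I_2$, where
\begin{align*}
I_1&=\tfrac12(\tr\Omega-N-\ln\det\Omega)+\frac{\|w\|^2}{2s}+N\lambda\|h\|^2,\\
I_2&=-\frac{\eps^\top(\Omega-I)\eps-s^*\tr(\Omega-I)}{2s^*}+\frac{w^\top T\eps}s
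-2N\lambda\langle\theta^*,h\rangle .
\end{align*}
With $h_j=\langle h,\phi_j\rangle$ and some $v_0\in\mathbb R$, we have
\begin{align}
v&=v_0z_0+\sum_j\sqrt{N\mu_j}\,h_jz_j,\qquad
v_0^2+N\sum_j(\mu_j+\lambda)h_j^2\le\Delta^2,\label{vexp}\\
\Omega-I&=\Big(\frac{s^*}s-1\Big)I-\frac{s^*}s\,r\,(G+G^\top-rG^\top G).\label{Oexp}
\end{align}

\noindent\underline{Lower bound for $I_1$.}
The eigenvalues of $\Omega$ lie in $(0,C]$, where $x-1-\ln x\ge c(x-1)^2$. Therefore
\[
I_1\ge c\big(\|\Omega-I\|_F^2+\|w\|^2+N\lambda\|h\|^2\big).
\]
By (\ref{vexp}), $\|\Pi v\|^2\le\|M_\lambda v\|^2\le N\lambda\|h\|^2$, so
$r^2\|\Pi g\|^2\le2\|w\|^2+2N\lambda\|h\|^2$. Also
$\|T^\top T-(s/s^*)I\|_F\le C\|\Omega-I\|_F$. Assumption I(v) now gives $Nr^2\le CI_1$. Next,
$\|v\|\le\|w\|+C\sqrt N|r|$, and (\ref{Oexp}) gives
$\sqrt N|s-s^*|\le C(\|\Omega-I\|_F+\sqrt N|r|)$. Hence $I_1\ge c\Delta^2$.

\medskip\noindent\underline{Upper bound for $I_2$.}
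The traces and squared Frobenius norms of $H_\lambda$ and $G^\top H_\lambda G$ are at most
$Cd_N$. By (\ref{var}) and Chebyshev's inequality, with probability at least $1-C/t^2$,
\[
|\eps^\top B\eps-s^*\tr B|\le t\sqrt N,\qquad |g^\top\xi|\le t\sqrt N,\qquad
\xi^\top H_\lambda\xi\le Cd_N+t\sqrt{d_N}
\]
for all $B\in\{I,G,G^\top G\}$ and $\xi\in\{\eps,G\eps\}$. We work on this event. By
(\ref{Oexp}), the first term of $I_2$ is at most $Ct\Delta$. By (\ref{vexp}) and the
Cauchy--Schwarz inequality,
\[
|v^\top\xi|\le\Delta(\xi^\top H_\lambda\xi)^{1/2}\le C(t+\sqrt{d_N})\Delta,\qquad
N\lambda|\langle\theta^*,h\rangle|\le\sqrt Na_N\Delta .
\]
Since $w^\top T\eps=(v+rg)^\top(\eps-rG\eps)$ and $r$ is bounded,
$I_2\le C(t+\sqrt{d_N}+\sqrt Na_N)\Delta$. Thus $\Delta\le C(t+\sqrt{d_N}+\sqrt Na_N)$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:cor}}

Until the last sentence of this proof, the constants do not depend on $c_0$. Let $m=\tr P$. By
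(\ref{basic}), $m\le2c_0N\le N/2$ and $\|\Pi f\|\le\|Mf\|\le\sqrt{2N}a_N$.

\medskip\noindent\underline{Algebraic bounds.}
The map $\mathcal A$ is linear. Since $P\Pi=0$ and $|\tr(MB)|\le\|B\|\tr M$,
\begin{equation}\label{A1}
\tr\mathcal A[B]=0,\qquad\|\mathcal A[B]\|\le3\|B\|,\qquad
|f^\top\mathcal A[B]f|\le C\|B\|(Na_N^2+\sqrt N\|\Pi f\|).
\end{equation}
Let $A=\mathcal A[G]$ and $\tau=\tr(MG)/\tr M$. Then
\[
A-G_0=-PG-MGP+\tau P+\Pi GP+(\tr(G)/N-\tau)I .
\]
The first four terms have rank at most $m$ and bounded norm, and $|\tr(G)/N-\tau|\le Cm/N$. So
$A-G_0$ has nuclear norm at most $Cm$ and bounded operator norm. As
$\tr((G_0+G_0^\top)G)=\frac12\|G_0+G_0^\top\|_F^2$, we obtain
\begin{equation}\label{A2}
\|A-G_0\|_F^2\le Cm,\qquad
\big|\tr((A+A^\top)G)-\tfrac12\|G_0+G_0^\top\|_F^2\big|\le Cm .
\end{equation}
Moreover, $(A+A^\top)f-\Pi g=M(G+G^\top-2\tau I)Mf-\Pi GMf+PG^\top\Pi f$, so
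\begin{equation}\label{A3}
\|(A+A^\top)f-\Pi g\|\le C\sqrt Na_N .
\end{equation}
Finally, bound the minimum in I(v) by its value at $s=1-2(\rho-\rho^*)\tr(G)/N$, divide by
$(\rho-\rho^*)^2$ and let $\rho\to\rho^*$. This gives $\|G_0+G_0^\top\|_F^2+\|\Pi g\|^2\ge N/K$,
and hence $J\ge c_1N$.

\medskip\noindent\underline{The function $\psi$.}
The first two derivatives of $G(\rho)=VS(\rho)^{-1}$ are $G(\rho)^2$ and $2G(\rho)^3$. Thus
\[
\psi(\rho^*)=u^\top Au,\qquad
\psi'(\rho^*)=u^\top\mathcal A[G^2]u-u^\top(A+A^\top)Gu,\qquad
\sup_{\mathcal R}|\psi''|\le C\|u\|^2 .
\]
By (\ref{A1})--(\ref{A3}), $|\E\psi(\rho^*)|\le C(Na_N^2+\sqrt N\|\Pi f\|)$ and
$|\E\psi'(\rho^*)+J|\le C(m+Na_N)$.

Suppose $t\le c_0\sqrt N$, and let $\eta=(t+\|\Pi f\|)/\sqrt N+a_N^2$, so that $\eta\le Cc_0$.
By (\ref{var}) and Theorem~\ref{th:pen}, with probability at least $1-C/t^2$,
\begin{gather}
|\psi(\rho^*)|\le CN\eta,\qquad|\psi'(\rho^*)+J|\le C(t\sqrt N+m+Na_N)\le Cc_0N,\label{event}\\
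\|u\|^2\le CN,\qquad\big|\|Mu\|^2-s^*\tr M\big|\le CN\eta,\qquad
|\hat\rho-\rho^*|\le C\sqrt{c_0}.\notag
\end{gather}
We work on this event.

\medskip\noindent\underline{Location of the zero.}
Choose a constant $r_0>0$ such that $[\rho^*-r_0,\rho^*+r_0]\subset\mathcal R$ and
$r_0\sup|\psi''|\le c_1N/4$. If $c_0$ is small enough, then $\psi'\le-c_1N/2$ on this interval.
Hence $\psi$ has exactly one zero there, at distance at most $C\eta\le r_0/4$ from $\rho^*$.
For small $c_0$ we also have $|\hat\rho-\rho^*|\le r_0/4$. This zero is then within $r_0/2$ of
$\hat\rho$, while any other is at distance at least $3r_0/4$. It therefore equals
$\tilde\rho$, and $r=\tilde\rho-\rho^*$ satisfies $|r|\le C\eta$. The identity
\begin{equation}\label{sigexp}
\|MS(\tilde\rho)Y\|^2=\|Mu\|^2-2r\,u^\top MGu+r^2\|MGu\|^2
\end{equation}
and $\tr M\ge N/2$ now give $|\tilde\sigma^2-s^*|\le C\eta$.

With $c_0$ fixed, the case $t>c_0\sqrt N$ follows by increasing $C$, since $\mathcal R$ and
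$\mathcal V$ are bounded. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:clt}}

The boundedness claims follow from $c_1N\le J\le CN$ and
$\|g\|^2+\|\zeta\|^2+\|Z\|_F^2=O(N)$. By Theorem~\ref{th:cor}, $r=\tilde\rho-\rho^*$ and
$\tilde\sigma^2-s^*$ are $\OP(N^{-1/2})$. By its proof, with probability tending to one,
$\psi(\tilde\rho)=0$ and $\tilde\sigma^2$ is interior to $\mathcal V$. Let
\[
U_1=\eps^\top\eps-Ns^*,\qquad U_2=\eps^\top G_0\eps+(\Pi g)^\top\eps,\qquad U_3=Z^\top\eps .
\]
Since $\tr(A-G_0)=0$, the bounds (\ref{var}) and (\ref{A1})--(\ref{A3}), together with II(i),
give
\[
\psi(\rho^*)-U_2=\eps^\top(A-G_0)\eps+[(A+A^\top)f-\Pi g]^\top\eps+f^\top Af=\oP(\sqrt N).
\]
By (\ref{event}), $\psi'(\rho^*)=-J+\oP(N)$, and Taylor's formula gives
$0=\psi(\rho^*)+r\psi'(\rho^*)+\OP(1)$. In (\ref{sigexp}) we have
$u^\top MGu=s^*\tr G+\oP(N)$ and
\[
\|Mu\|^2-s^*\tr M=U_1-(\eps^\top P\eps-ms^*)+2f^\top M\eps+\|Mf\|^2=U_1+\oP(\sqrt N).
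\]
Also $N(\tilde\gamma-\gamma^*)=U_3-rZ^\top g-rZ^\top G\eps$, whose last term is $\OP(1)$. As
$\tr M/N\to1$, these three expansions yield
\begin{equation}\label{linear}
\sqrt N\,B_N(\tilde\Psi-\Psi^*)=N^{-1/2}(U_1,U_2,U_3^\top)^\top+\oP(1).
\end{equation}
Polarizing (\ref{var}), and using $\tr G_0=0$ and $\Pi\one=0$, shows that the leading term has
mean zero and covariance $\Gamma_N$.

We use Theorem~1 of \cite{kp}. Let the $\eps_i$ be independent and centred, with uniformly
bounded moments of order $4+\nu$. Let $B$ be symmetric with bounded absolute row sums, and let
$N^{-1}\sum_i|b_i|^{2+\nu}$ be bounded. If the variance of $\eps^\top B\eps+b^\top\eps$,
divided by $N$, is bounded away from zero, then this variable, once standardized, converges to
$\mathcal N(0,1)$.

By II(ii)--(iii), this applies to every linear combination of $U_1,U_2,U_3$ whose coefficient
vector $x$ satisfies $x^\top\Gamma x>0$. The other combinations are $\oP(\sqrt N)$. The
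Cram\'er--Wold device concludes the proof. \hfill$\blacksquare$

\begin{lemma}\label{lem:interp}
Let $n\ge1$ and $\lambda>0$ satisfy $\bar d(\lambda)>4n+1$. There are
$x_1,\dots,x_n\in\mathcal X$ such that every $y\in\mathbb R^n$ can be written
$y_i=\langle\theta,\Sg(x_i)\rangle$ with $\|\theta\|^2\le\|y\|^2/(n\lambda)$.
\end{lemma}

\section{Proof of Lemma \ref{lem:interp}}

For a design of size $l$, let $\Sigma'=l^{-1}\sum_i\langle\Sg(X_i),\cdot\rangle\Sg(X_i)$. This
is $\Sigma$ plus a positive operator of rank at most one. By eigenvalue interlacing,
\begin{equation}\label{interlace}
d_l(\lambda)-1\le\tr[\Sigma'(\Sigma'+\lambda)^{-1}]\le d_l(\lambda).
\end{equation}
We use the Bourgain--Tzafriri restricted invertibility theorem in the form of \cite{ss}, with
their parameter equal to $1/2$. It states that a nonzero matrix $F$ with $l$ columns has at
least $\lfloor\|F\|_F^2/(4\|F\|^2)\rfloor$ columns whose Gram matrix has smallest eigenvalue at
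least $\|F\|_F^2/(4l)$.

Choose a design with $d_l(\lambda)>4n+1$. In the finite-dimensional span of its signatures, let
$F$ have columns $(\Sigma'+\lambda)^{-1/2}\Sg(X_i)$. Then
$FF^\top=l\Sigma'(\Sigma'+\lambda)^{-1}$, so $\|F\|^2\le l$ and $\|F\|_F^2>4nl$. Hence some $n$
columns have Gram matrix $\succeq nI$. Since $(\Sigma'+\lambda)^{-1}\preceq\lambda^{-1}I$, the
corresponding signatures have Gram matrix $\succeq n\lambda I$. The interpolating $\theta$ of
minimal norm then satisfies the bound. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:minimax}}

\underline{Upper bounds.}
Fix $t$ so that the exceptional probabilities in Theorems~\ref{th:pen} and~\ref{th:cor} are at
most $1/5$. For (a), let $b\ge1$ be a large constant. If $N\ge(b/c_0)\bar d(\delta/R^2)$, then
$\bar d(\delta/(bR^2))\le c_0N$ by (\ref{doubling}). Thus $\lambda^\circ\le\delta/(bR^2)$, and
$a_N^2\le\delta/b$ by (\ref{basic2}). Theorem~\ref{th:cor} bounds the error by
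$C(t/\sqrt N+\delta/b)$, which is at most $\delta$ when $b$ and $N\delta^2$ are large enough.

For (b), the penalty $c\delta^2/R^2$ gives $a_N\le\sqrt c\,\delta$ and
$d_N\le\bar d(\delta^2/R^2)/c$. We apply Theorem~\ref{th:pen}, taking first $c$ small and then
$N/N_2$ large.

In the rest of the proof the errors are Gaussian, and $c$ and $\delta_0$ are sufficiently
small.

\medskip\noindent\underline{Lower bound in (a).}
For $j=0,1$, let $\rho_j=\min\mathcal R_0+3j\delta$, $s_j=\min\mathcal V_0+3j\delta$ and
$\Omega_j=s_jS(\rho_j)^{-1}S(\rho_j)^{-\top}$. By I(iii), the eigenvalues of $\Omega_j$ are
bounded above and away from zero, and $\|\Omega_1-\Omega_0\|\le C\delta$. Given an estimator of
$\rho^*$, let $\mathcal E_j$ be the event that it is within $\delta$ of $\rho_j$. For an
estimator of $\sigma^{2*}$, use $s_j$ instead. The events $\mathcal E_0$ and $\mathcal E_1$ are
disjoint.

Suppose first that $N\le2c\delta^{-2}$, and take any design and $f=0$. The Kullback--Leibler
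divergence between the laws $\mathcal N(0,\Omega_j)$ is at most $CN\delta^2$. By Pinsker's
inequality, their total variation distance is at most $1/2$. Accuracy $\delta$ would make it at
least $3/5$.

Otherwise $N\le2c\,\bar d(\delta/R^2)$. Let $E_0$ and $E_1$ be the positive and negative parts
of $\Omega_1-\Omega_0$, so that $\Omega_0+E_0=\Omega_1+E_1$. Under $(\rho_j,s_j)$, draw
\[
f\sim\mathcal N\big(0,S(\rho_j)E_jS(\rho_j)^\top\big)
\]
independently of $\eps$. The law of $Y$ is $\mathcal N(0,\Omega_j+E_j)$, which does not depend
on $j$. Moreover $\E\|f\|^2\le C_1N\delta$ for some $C_1\ge1$, so $\|f\|^2\le4C_1N\delta$ with
probability at least $3/4$.

For $\lambda=4C_1\delta/R^2$, (\ref{doubling}) gives $\bar d(\lambda)\ge N/(8cC_1)>4N+1$. Take
the design provided by Lemma~\ref{lem:interp} with $n=N$. On it, every $f$ with
$\|f\|^2\le4C_1N\delta$ is admissible. Accuracy $\delta$ would give each $\mathcal E_j$
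probability at least $\frac34\cdot\frac45>\frac12$ under the common law of $Y$, which is
impossible.

\medskip\noindent\underline{A grouped design.}
For $\beta\in(0,1]$, let $n=\max\{1,\min(N,\lfloor\bar d(\beta^2/R^2)/6\rfloor)\}$. Then
\begin{equation}\label{groups}
n\ge\min\{N,\bar d(\beta^2/R^2)/12\}.
\end{equation}
Split the units into $n$ groups of size at most $2N/n$. If $n\ge2$, give group $i$ the path
$x_i$ of Lemma~\ref{lem:interp} with $\lambda=\beta^2/R^2$. If $n=1$, use any path. Every $f$
that is constant on groups with values $\pm\beta$ is admissible, by the lemma if $n\ge2$ and
through the intercept if $n=1$. Below, the $n$ signs are drawn independently and uniformly, and
$\rho^*$ and $s^*$ are fixed.

\medskip\noindent\underline{Lower bound in (b).}
We use Assouad's argument on the grouped design with $\beta=2\delta$. If $N\le cN_2$, then
(\ref{doubling}) and (\ref{groups}) give $N\delta^2/n\le\max(\delta_0^2,48c)$. Two sign vectors
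that differ in one place give laws with divergence at most $16N\delta^2/(ns^*)$, hence at total
variation distance at most $1/10$. So any estimator misses each $f_i$ by at least $\beta$ with
probability at least $0.45$. The proportion $\pi$ of such coordinates satisfies
$\E\pi\ge0.45$. Accuracy $\delta$ would give $\pi\le1/4$ with probability at least $4/5$, and
thus $\E\pi\le0.4$.

\medskip\noindent\underline{Proof of (c).}
By (a), we may assume $N^{-1/2}\le C\delta$. Suppose that the PenSSAR with penalty $\lambda$
has accuracy $\delta$ on some design, and let $H=H_{2\lambda s^*}$. When the error is at most
$\delta$, $\hat\sigma^2$ is interior to $\mathcal V$, and the first-order conditions give
\[
N\hat\sigma^2=\|(I-H_{2\lambda\hat\sigma^2})T_{\hat\rho}u\|^2 .
\]
The derivative of $s\mapsto\mu/(\mu+2\lambda s)$ is at most $1/(4s)$ in absolute value, so
$\|H_{2\lambda\hat\sigma^2}-H\|\le C\delta$. Thus, with probability at least $4/5$,
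\[
\big|\|(I-H)u\|^2-Ns^*\big|\le C\delta(N+\|u\|^2).
\]
By (\ref{var}), with probability at least $1/2$, $\|u\|^2\le CN$ and $\|(I-H)u\|^2$ is within
$C\sqrt N$ of its mean. These two events intersect. Hence, for every admissible $f$,
\[
\big|\|(I-H)f\|^2-s^*\tr(2H-H^2)\big|\le C_2N\delta,
\]
where $C_2\ge1$ depends neither on the design nor on $\lambda$. Applying this to $f=0$ and then
to any admissible $f$, we get
\[
s^*\tr H\le s^*\tr(2H-H^2)\le C_2N\delta,\qquad\|(I-H)f\|^2\le2C_2N\delta .
\]
Now let the design be the grouped one with $\beta^2=4C_2\delta$. Since
$\E ff^\top\preceq(2N\beta^2/n)I$,
\[
N\beta^2/2\ge\E\|(I-H)f\|^2\ge N\beta^2-2\,\E f^\top Hf\ge N\beta^2(1-4\tr(H)/n).
\]
Therefore $n\le8\tr H\le8C_2N\delta/s^*$. On the other hand, (\ref{doubling}) and
(\ref{groups}) give $n\ge\min\{N,\bar d(\delta/R^2)/(48C_2)\}$. For small $c$ and $\delta_0$,
this contradicts $N\le c\,\delta^{-1}\bar d(\delta/R^2)$. \hfill$\blacksquare$

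\section{Proof of Theorem \ref{th:dim}}

Suppose that a design satisfies $\langle\theta,\Sigma'\theta\rangle\ge\mu\|\theta\|^2$ on a
subspace of dimension $n$. Then $\Sigma'$ has $n$ eigenvalues at least $\mu$, and
(\ref{interlace}) gives
\begin{equation}\label{sub}
\bar d(\lambda)\ge\frac{n\mu}{\mu+\lambda}\ge\frac12\min(n,n\mu/\lambda).
\end{equation}

\noindent\underline{Part (a).}
The upper bound follows from (\ref{kappa}) and (\ref{basic2}). For the $p$ segments $Le_i$, the
vectors $\Sg(X)$ are orthogonal, with squared norm $\kappa_L$. Apply (\ref{sub}) with $n=p$ and
$\mu=\kappa_L/p$.

\medskip\noindent\underline{Part (b).}
By Stirling's formula, there is an integer $\ell$ with
$(\ell^\ell/\ell!)^2\ge e^{(2-\eta/2)\ell}$. Let $p\ge1+e^{6\ell}$ and
$k=\lfloor L/\ell\rfloor$. Consider the words $w\in\{1,\dots,p\}^k$ whose consecutive letters
differ. Their number $n$ is at least $(p-1)^k$. Let $X_w$ be the concatenation of the segments
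$\ell e_{w_1},\dots,\ell e_{w_k}$, and let
$\theta_w=e_{w_1}^{\otimes\ell}\otimes\dots\otimes e_{w_k}^{\otimes\ell}$.

By Chen's identity, $\Sg(X_{w'})$ is a combination of the tensors
$e_{w'_1}^{\otimes n_1}\otimes\dots\otimes e_{w'_k}^{\otimes n_k}$. Since $\theta_w$ has $k$
runs of equal letters, it is such a tensor only if $w'=w$ and all $n_i=\ell$. Thus
$\langle\theta_w,\Sg(X_{w'})\rangle$ equals $(\ell^\ell/\ell!)^k$ if $w'=w$, and $0$ otherwise.
For the design $(X_w)$, (\ref{sub}) applies on the span of the $\theta_w$, with
$n\ge e^{6k\ell}$ and $n\mu\ge e^{(2-\eta/2)k\ell}$. As $k\ell>L-\ell$, the claim follows for
large $L$.

\medskip\noindent\underline{Part (c).}
Let $k_\lambda=\ln(1/\lambda)/(2\ln\ln(1/\lambda))$ and fix $\eta\in(0,1)$. The first $k$
levels of $\mathcal H$ have dimension $n\le2p^k-1$. By Ky Fan's principle, $\sum_{j>n}\mu_j$ is
at most the trace of $\Sigma$ on the remaining levels. Hence
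\[
\bar d(\lambda)\le2p^k+\lambda^{-1}\sum_{j>k}\frac{L^{2j}}{(j!)^2}
=2p^k+\lambda^{-1}e^{-(2+o(1))k\ln k}.
\]
For $k=\lceil(1+\eta)k_\lambda\rceil$ and small $\lambda$, this is at most $2p^k+1$.

Conversely, for $w\in\{1,\dots,p\}^k$ and $b\in\{-1,1\}^k$, let $X_{w,b}$ be the concatenation
of the segments $b_i(L/k)e_{w_i}$, $i=1,\dots,k$. By Chen's identity,
\[
2^{-k}\sum_bb_1\cdots b_k\,\mathbf X_{w,b}^k=(L/k)^k\,e_{w_1}\otimes\dots\otimes e_{w_k}.
\]
Indeed, only the terms in which every segment has an odd power survive, and the $k$ powers sum
to $k$. For the design formed by all the $X_{w,b}$, Jensen's inequality then gives
$\langle\theta,\Sigma'\theta\rangle\ge\mu\|\theta\|^2$ on $(\mathbb R^p)^{\otimes k}$, with
\[
\mu=p^{-k}(L/k)^{2k}=e^{-(2+o(1))k\ln k}.
\]
For $k=\lfloor(1-\eta)k_\lambda\rfloor$ and small $\lambda$, we have $\mu\ge\lambda$, so
$\bar d(\lambda)\ge p^k/2$ by (\ref{sub}). Letting $\eta\to0$ completes the proof.
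\hfill$\blacksquare$

\end{document}
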